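# Homogenization of a Single Q-Learner Can Require a Doubly Exponentially Small Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kerzreho showed that reinforcement learners in a finite Markov game follow an ordinary differential equation (ODE) on bounded time intervals as their learning rate $1/N$ tends to zero, and suggested that an attractor should keep the approximation accurate afterwards. We quantify this in the most favourable case: one softmax Q-table, whose ODE converges exponentially to the optimal Q-function from every initial table. The error, uniformly in time, is at most $K/\sqrt N$. We show that with $S$ states the best constant $K$ can exceed $\exp\exp(cS/\log S)$, even with two actions, fixed temperature, fixed exploration rate and bounded mixing time. An upper bound matches this up to a logarithmic factor in the top exponent. The cause is transient chaos: before converging, the ODE can stretch and fold a segment of initial tables exponentially many times.

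## 1 Introduction

### 1.1 Background and Motivation

Kerzreho [1] approximates learning in a Markov game by averaging the updates over the stationary law of the state. The aim is to describe the whole learning period, and the main example is a Q-table with a softmax policy. The proof gives an error of order $N^{-1/5}$, multiplied by a Grönwall factor that is exponential in time. The closing discussion of [1] suggests that long-term accuracy is restored when the ODE has an attractor.

Part of this can be improved by known methods. On bounded intervals, the Poisson equation gives the rate $N^{-1/2}$ [2]. For smooth updates with a globally attracting, exponentially stable equilibrium, Allmeier and Gast [3, Theorem 1] bound the weak error by $C/N$ uniformly in time, with an unspecified problem-dependent constant. For a single Q-table with the policy of [1], Nanda and Chen [4, Theorem 1] give explicit bounds on the distance to the optimal Q-function $Q^*$. None of these results says how small the learning rate must be for the ODE to describe the path to $Q^*$.

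With several players, learning can be chaotic [5, 6] and can approximate general dynamical systems [7]. A single Q-table seems safe from this, since the Bellman operator is a contraction and the distance to $Q^*$ decreases along the ODE. The single-agent lower bounds that we know, such as those for policy iteration [8] and softmax policy gradient [9], concern the time needed to converge.

### 1.2 Contributions

We construct a Markov decision process with $O(n\log n)$ states on which one coordinate of the homogenized ODE, at a fixed time, oscillates $2^{2^n}$ times as the initial table moves along a segment. The stochastic algorithm cannot depend so sensitively on its initial table unless $N$ is doubly exponential. Hence the ODE makes an error comparable to the whole range of the Q-values for every $N\le 2^{2^n}$. The example satisfies all the assumptions of [1].

We also prove an explicit upper bound, uniform in time. It shows that the example is nearly extremal, and that it needs both rarely visited states and a discount factor close to one.

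Several ingredients are classical. Asynchronous Bellman–Ford iterations can make exponentially many updates under an adversarial schedule [10]. Here no adversary is available, and the learner's own stationary distribution must generate the schedule. The last stage of the example combines a master–slave register with the covering argument for Smale's horseshoe. We also use Le Cam's two-point method [11] and entrywise perturbation bounds for stationary laws [12].

### 1.3 Structure

Section 2 defines the model and the error. Section 3 states the results and derives the two error bounds. Section 4 builds and analyses the example, and Section 5 discusses its scope. The lemmas are proved in the appendix.

## 2 Framework

### 2.1 Definitions

**Definition 1 (Decision process).** A decision process is a Markov game with one player. It has $S$ states, $A\ge2$ actions, a transition kernel $T(s,a)(s')$ and rewards $R(s,a)\in[-1,1]$. The discount factor is $\gamma=1-1/H$, with $H\ge2$.

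Tables belong to $D=[-H,H]^{S\times A}$, and $\|\cdot\|$ is the supremum norm. We fix a temperature $\tau>0$ and an exploration rate $\varepsilon\in(0,1)$.

**Definition 2 (Q-table).** With table $x$, the learner uses the policy
$$\pi_x(a|s)=(1-\varepsilon)\frac{e^{x(s,a)/\tau}}{\sum_b e^{x(s,b)/\tau}}+\frac{\varepsilon}{A}.$$
After the transition $(s_k,a_k,s_{k+1})$, it changes only the visited entry:
$$X^N_{k+1}(s_k,a_k)=\Big(1-\frac1N\Big)X^N_k(s_k,a_k)+\frac1N\Big(R(s_k,a_k)+\gamma\max_bX^N_k(s_{k+1},b)\Big).\tag{1}$$

This is the reinforcer of [1, Section 4], with its base learning rate absorbed into $N$. The update and the policy are Lipschitz, and $D$ is invariant.

### 2.2 Scaled Process and Result Aimed

Let $P_x$ be the transition matrix of the state under $\pi_x$, and let $\mu_x$ be its stationary law. For $i=(s,a)$, put
$$d_i(x)=\mu_x(s)\pi_x(a|s),\qquad(\mathcal Tx)_i=R(s,a)+\gamma\sum_{s'}T(s,a)(s')\max_bx(s',b).$$
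The homogenized ODE of [1] is
$$\dot y_i=\beta_i(y)=d_i(y)\,(\mathcal Ty-y)_i.\tag{2}$$
Write $\Phi_t$ for its flow on $D$. We study
$$\mathcal E(N)=\sup_{X_0\in D,\ s_0}\ \sup_{t\ge0}\ \mathbb E\big\|X^N_{\lfloor Nt\rfloor}-\Phi_t(X_0)\big\|,\qquad K=\sup_{N\ge1}\sqrt N\,\mathcal E(N).$$
The supremum over time is outside the expectation, so rare excursions during an infinite run are not counted as failures.

## 3 Theoretical Results

### 3.1 Set up and Assumptions

**Assumption 1.** The matrices $P_x$ are irreducible. Thus $d_*=\min_{x\in D,\,i}d_i(x)>0$.

**Assumption 2.** There are $k_0\ge1$, $c_0>0$ and a probability measure $\nu$ such that $P_x^{k_0}(s,\cdot)\ge c_0\nu$ for all $x\in D$ and all $s$. We put $t_{\rm mix}=k_0/c_0$.

Positive constants $c,C$ depend only on $A,\varepsilon,\tau$ and may change from line to line. Since $\mathcal T$ is a $\gamma$-contraction, differentiating a largest coordinate of $|y-Q^*|$ gives
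$$\|\Phi_t(x)-Q^*\|\le e^{-d_*t/H}\|x-Q^*\|.\tag{3}$$

### 3.2 Main Results

The first two lemmas bound the sensitivity of the algorithm and of the ODE to the initial table. The third is the usual estimate on a bounded interval.

**Lemma 1.** *Let $x,x'\in D$, $\eta=\|x-x'\|$ and $k\ge0$. Runs from $x$ and $x'$ with the same initial state can be coupled so that their tables at step $k$ are within $\eta$ with probability at least $1-2\eta\sqrt k/\tau$.*

**Lemma 2.** *Under Assumption 1, $\Phi_t$ is Lipschitz on $D$ with constant $\exp(B-d_*t/(4H))$, where*
$$B=\min\big\{CSH^2/d_*,\ (SH)^{CH}\big\}.\tag{4}$$

**Lemma 3.** *Under Assumptions 1 and 2, for every initial table and state,*
$$\mathbb E\sup_{t\le1}\big\|X^N_{\lfloor Nt\rfloor}-\Phi_t(X_0)\big\|\le t_{\rm mix}^2\,e^{CSH}N^{-1/2}.$$

**Theorem 1 (Transient chaos).** *For every large $n$ there is a decision process $\mathcal G_n$ with two actions that satisfies Assumptions 1 and 2 with*
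$$S,H\le Cn\log n,\qquad d_*\ge2^{-Cn},\qquad k_0=4,\qquad c_0=(\varepsilon/4)^4,$$
*and has the following property. There are a time $t_*\le2^{Cn}$, a coordinate $i$, and a segment $(x_\xi)_{\xi\in[0,1]}$ in $D$ with $\|x_\xi-x_{\xi'}\|=H|\xi-\xi'|$, such that $[0,1]$ contains $2^{2^n}$ intervals with disjoint interiors, each having $\Phi_{t_*}(x_\xi)_i\le0.1H$ at one endpoint and $\Phi_{t_*}(x_\xi)_i\ge0.9H$ at the other.*

**Theorem 2 (Lower bound).** *For large $n$, the process $\mathcal G_n$ satisfies, for every $N\ge1$,*
$$\mathcal E(N)\ge\frac H6\min\Big\{1,\sqrt{2^{2^n}/N}\Big\}.$$
*Moreover, for each $N\le2^{2^n}$ there is an initial table with*
$$\big\|\mathbb EX^N_{\lfloor Nt_*\rfloor}-\Phi_{t_*}(X_0)\big\|\ge H/3.$$

**Theorem 3 (Upper bound).** *Under Assumptions 1 and 2, with $B$ of the form (4),*
$$\mathcal E(N)\le\frac{t_{\rm mix}^2}{d_*}\,\frac{e^{B}}{\sqrt N}\qquad\text{for every }N\ge1.$$

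**Corollary.** *Let $K_S$ be the supremum of $K$ over two-action processes with at most $S$ states, $H\le S$, $t_{\rm mix}\le S$ and $d_*\ge2^{-S}$. For large $S$,*
$$\exp\exp(cS/\log S)\le K_S\le\exp\exp(CS).$$

### 3.3 Proof of the Error Bounds

Theorem 1 is proved in Section 4.

*Proof of Theorem 2.* Put $M=2^n$. One of the intervals of Theorem 1 has length at most $2^{-M}$. Its end tables are at distance $\eta\le H2^{-M}$, and their images under $\Phi_{t_*}$ are at least $0.8H$ apart.

Cut this interval into $J=\lceil\sqrt{N/2^M}\rceil$ equal pieces. For one piece, the end tables $x,x'$ satisfy
$$\|x-x'\|=\eta/J,\qquad\|\Phi_{t_*}(x)-\Phi_{t_*}(x')\|\ge0.8H/J.$$
The coupling of Lemma 1 at step $\lfloor Nt_*\rfloor$ fails with probability at most
$$\frac{2\eta\sqrt{Nt_*}}{J\tau}\le\frac{2H\sqrt{t_*}}{\tau}\,2^{-M/2}\le0.01$$
for large $n$. The triangle inequality gives
$$2\mathcal E(N)\ge0.99\,\frac{0.8H-\eta}{J}\ge\frac{2H}{3J},$$
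which proves the first claim.

If $N\le2^M$, then $J=1$ and the means of the two runs differ by at most $\eta+0.02H$. One of the means is therefore at least $H/3$ from its ODE prediction. ∎

*Proof of Theorem 3.* Let $m=\lfloor t\rfloor$. Then
$$X^N_{\lfloor Nt\rfloor}-\Phi_t(X_0)=\big[X^N_{\lfloor Nt\rfloor}-\Phi_{t-m}(X^N_{Nm})\big]+\sum_{j=1}^m\big[\Phi_{t-j}(X^N_{Nj})-\Phi_{t-j}(\Phi_1(X^N_{N(j-1)}))\big].$$
By Lemmas 2 and 3 and the Markov property, the expected norm is at most
$$t_{\rm mix}^2e^{CSH}N^{-1/2}\big(1+Ce^BH/d_*\big).$$
Increasing the constant in (4) absorbs the factors $H$ and $e^{CSH}$. ∎

The corollary follows from Theorem 3 and from Theorem 2 with $n=\lfloor cS/\log S\rfloor$.

## 4 Example: A Chaotic Q-table

### 4.1 Description

The construction rests on one feature of Q-learning. Consider a row of states in which the greedy action continues and the other action leaves the row. Values travel backwards along the row and lose only a factor $\gamma$ per state. Visits travel forwards and, because of exploration, are multiplied by at most $\kappa=1-\varepsilon/2$ per state. A long row can thus be read very often while its far end is almost never updated, so it acts as a memory.

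We use such memories to turn one pulse into two, repeatedly. The resulting train of $2^n$ pulses then drives $2^n$ iterations of a folding map.

Fix a sufficiently small absolute constant $\delta>0$, and then take $n$ large. Constants in $O(\delta)$ are absolute. Other asymptotic notation refers to $n\to\infty$ and is uniform in time and in $\xi$. We use the normalized table $q=y/H$, and call $\max_aq(s,a)$ the *value* of $s$. The actions are $0$ and $1$, and rewards are zero unless specified.

**The root.** Some states receive a positive number $w(s)$, called their *feed*. The others have feed zero. At the root $o$, both actions pay $-1$ and lead to $s$ with probability $\zeta w(s)$, where
$$\zeta=\Big(8H\sum_sw(s)\Big)^{-1}.$$
With the remaining probability $1-1/(8H)$, they stay at $o$.

**The components.** A *relay* is a state whose action $0$ exits to $o$ and whose action $1$ continues as specified below. Each component other than a gate has an output state, whose value is its *signal*. We use one letter for the component, its output state and its signal. A component *reads* the signals to which it leads. A component of *scale* $h$ has the associated rate $\Lambda=n^4/h$.

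- A **constant** $\theta\in[0,1]$ is one state. Action $1$ pays $\theta$ and loops. Action $0$ exits to $o$.
- A **junction** of two signals is one state with feed $2\Lambda/\varepsilon$. Its two actions lead to the two signals.
- A **filter** with source $u$ is a row of $L$ relays, the first being the output. The last continues uniformly to one of $W=\lceil2/(\varepsilon\delta^2)\rceil$ further relays, each of which continues to $u$. The output has feed $w=W\kappa^{-L-1}/h$.
- A **latch** with source $u$ is a row of $L$ relays, the first being the output and the last continuing to $u$. It has a *memory* $\bar h\ge h$ and a *guard*, which is a list of at most three comparisons $\phi>\psi$ between signals.
- The **gate** of a latch is a row of $m'$ *sensors*, with $m$ sensors for each comparison of the guard. The first has feed $\Lambda(\delta\varepsilon/2)^{-m'}$. At a sensor for $\phi>\psi$, action $0$ leads to $\psi$. Action $1$ leads to the next sensor with probability $\delta$, and to $\phi$ otherwise. At the last sensor, action $1$ instead leads to a uniformly chosen relay of the latch with probability $\delta(\varepsilon/(2\kappa))^{m'}$, and to $\phi$ otherwise.

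The *contents* of a latch or filter are the entries $q(s,1)$ of its relays.

**The wiring.** Put $h_k=100^{-k}$ and let $u_{-1}$ be the constant $0$. For $0\le k\le n$, level $k$ consists of the first four rows of the table, at scale $h_k$, with $\theta\in\{0.7,0.4\}$. The last three rows have scale $h_n$.

| Name | Type | Source | Guard |
|---|---|---|---|
| $c_k$ | filter | $u_{k-1}$ | |
| $p_{k,\theta}$ | latch | $u_{k-1}$ | $c_k<\theta$ |
| $g_{k,\theta}$ | latch | $p_{k,\theta}$ | $\theta-0.1<c_k<\theta+0.1$ and $u_{k-1}<0.5$ |
| $u_k$ | junction | $g_{k,0.7}$ and $g_{k,0.4}$ | |
| $U$ | latch | $u_n$ | $c_n>Z$ |
| $V$ | filter | $U$ | |
| $Z$ | latch | $V$ | $c_n<0.1$ |

Every latch has memory equal to its scale, except $U$, which has memory $1$.

**The lengths.** The *load* of a gate is its feed. The load of a latch or filter is $2\Lambda$. The load of a junction is its feed plus the loads of its readers. For a latch or filter, let $I$ be the sum of the loads of its readers. We choose the least positive integers $m$ and $L$ such that
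$$\Lambda(2\kappa)^{-m}\le\frac{n^{-3}}{\bar h},\quad\kappa^LI\le\frac{n^{-3}}{\bar h}\quad\text{(latch)},\qquad w\ge n^3I\quad\text{(filter)}.\tag{5}$$
This is possible because $1/2<\kappa<1$. The loads do not depend on any $L$, and no length depends on $H$. We may therefore set $H=(S+n\log n)/\delta$.

**The initial tables.** In $x_\xi/H$, the root entries and all exit entries equal $-1$. A constant $\theta$ starts at $\theta$. The contents of $c_0$ and $p_{0,\theta}$ equal $1$, and those of $U,V,Z$ equal $\xi$. All other contents and the junction entries equal $0$. A sensor for $\phi>\psi$ starts with entry $\phi(0)$ for action $1$ and $\psi(0)$ for action $0$.

### 4.2 Verification of the Assumptions

*Size.* Every gate except that of $U$ has $O(\log n)$ sensors and feed at most $n^C/h$. The gate of $U$ has $O(n)$ sensors and feed at most $2^{Cn}$. It reads only $c_n$ and $Z$. By (5), $L=O(n)$ for $c_n,U,Z$, and $L=O(\log n)$ elsewhere. Hence $S,H\le Cn\log n$. All positive feeds lie in $[1,2^{Cn}]$, so $\zeta\ge2^{-Cn}$.

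*Mixing.* From any other state, repeatedly playing action $0$ reaches $o$ within three steps. At $o$, the state stays put with probability at least $1/2$. So the fourth transition is $(o,0,o)$ with probability at least $(\varepsilon/4)^4$, whatever the tables are. This proves Assumption 2, and also the Doeblin condition of [1] for the wrapped chain. The root is left with probability $1/(8H)$ and excursions have bounded mean length, so $\mu_x(o)\ge1/2$ for large $n$.

*Traffic.* For $s\ne o$, define the *traffic* $F(s)$ by $\mu_x(s)=\zeta\mu_x(o)F(s)$. Stationarity says that $F(s)$ is $w(s)$ plus the traffic arriving from non-root states. Every state is reached from a fed state along a path of length $O(n)$ and probability at least $2^{-Cn}$. This proves Assumption 1 with $d_*\ge2^{-Cn}$.

Apart from the root and the loops at constants, the transition graph is acyclic. By induction along it, each component sends at most its load to the signals it reads. For gates and junctions, this is conservation of traffic. A gate sends into its latch the traffic
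$$\omega=\Lambda\prod_{\text{sensors }s}\frac{\pi_x(1|s)}{\kappa}\le\Lambda.\tag{6}$$
A latch therefore sends at most $\omega+\kappa^LI\le2\Lambda$ to its source. A filter sends at most $(w+I)\kappa^{L+1}\le2W/h\le2\Lambda$.

*Range.* Consider the region where root entries lie in $[-1,-3/4]$, exit entries in $[-1,-1/2]$, and all other entries in $[0,1]$. It is invariant under (2), because each entry's Bellman target lies in the corresponding interval. For the root, the target is at most $-1/H-3\gamma/4+1/(4H)=-3/4$. Consequently constants keep their values, and every relay has value $q(s,1)$ and satisfies
$$\kappa-e^{-H/(2\tau)}\le\pi_x(1|s)\le\kappa.\tag{7}$$

*Time.* We now use the *circuit time* $\int_0^t\zeta\mu_{y(t')}(o)\,dt'$. In this time, each non-root entry relaxes to its target at rate $F(s)\pi_x(a|s)$. We set $t_*=4/\zeta\le2^{Cn}$, which corresponds to a circuit time in $[2,4]$.

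### 4.3 Additional Lemmas

For a component of scale $h$, the *window* at time $t$ is $[t-\delta h,t]\cap[0,\infty)$. A comparison $\phi>\psi$ is *clearly true* if $\min\phi\ge\max\psi+3\delta$ over the window. It is *clearly false* if $\psi>\phi$ is clearly true. A gate is *open* if all its comparisons are clearly true, and *shut* if one is clearly false.

**Lemma 4 (Latch).** *Let $t_0\le t$. The contents of a latch at time $t$ lie within $L/H+O(n^{-2})$ of the convex hull of*

1. *its contents at time $t_0$, and*
2. *the values of its source on $[t_0,t]$.*

*Item 1 can be omitted if the gate is open on a subinterval of length $\delta h$. In item 2, one can omit a subinterval of length at most $100\bar h$ on which the gate is shut. Both omissions can be made together.*

**Lemma 5 (Filter).** *Let $\phi$ be a filter with source $u$, and set $u(t)=\phi(0)$ for $t<0$. There is a positive random variable $\Theta$, with a density independent of $\xi$ and with $\mathbb P(\Theta>\delta h)\le\delta$, such that $\sup_t|\phi-\bar\phi|=o(1)$, where*
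$$h\,\dot{\bar\phi}(t)=\mathbb E\,u(t-\Theta)-\bar\phi(t),\qquad\bar\phi(0)=\phi(0).$$

### 4.4 Proof of Theorem 1

We first prove the following statement by induction on $k\le n$, for every $\xi$.

> **$(\mathrm P_k)$** There are $2^{k+1}$ consecutive intervals $[a_j,b_j]$, called pulses, with lengths in $[h_k/10,h_k/2]$. They are at least $h_k/10$ from each other and from time $0$, and they end by time $h_0+\dots+h_k$. At distance more than $\sqrt\delta\,h_k$ from their endpoints, $u_k$ is within $e_k$ of the indicator of their union.

Here $e_{-1}=0$ and $e_k=e_{k-1}+S_k/H+O(n^{-2})$, where $S_k$ counts the states of level $k$. Thus $e_k\le2\delta$ for all $k\le n$.

**Step 1. The clock.** Let $k\ge1$, assume $(\mathrm P_{k-1})$, and take $h_k$ as the unit of time. The pulses of $u_{k-1}$ have lengths between $10$ and $50$, with gaps of at least $10$. We may assume $101\sqrt\delta\le10^{-3}$. Then, at distance more than $10^{-3}$ from the endpoints, the forcing term of $\bar c_k$ in Lemma 5 is within $3\delta$ of the indicator of the pulses. Also $|\dot{\bar c}_k|\le1$ everywhere.

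It follows that $\bar c_k\le0.01$ within $10^{-3}$ of each $a_j$, and $\bar c_k\ge0.99$ within $10^{-3}$ of each $b_j$. So $\bar c_k$ crosses the band $[0.05,0.95]$ once upwards during each pulse and once downwards after it, at speed at least $0.04$. It is outside the band at all other times.

Let $t_j^+(\theta)$ and $t_j(\theta)$ be the times at which it passes $\theta$ on the $j$-th ascent and descent. On a descent, $\dot{\bar c}_k=-\bar c_k+O(\delta)$, so
$$t_j(\theta')-t_j(\theta)=\log(\theta/\theta')+O(\delta),\qquad b_j\le t_j(\theta)\le b_j+\log(1/\theta)+0.01.\tag{8}$$
By the lower bound on the speed, a comparison of $c_k$ with a constant in $[0.1,0.9]$ is clearly true or clearly false except within $O(\delta)$ of the corresponding crossings. This error does not depend on the width of the edges of $u_{k-1}$, so timing errors do not widen the edges from level to level.

For $k=0$, the same conclusions hold with a single descent, no ascent, and $b_1=0$.

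**Step 2. Each pulse produces two.** Call a signal *high* or *low* if it is close to $1$ or $0$, with error $e_{k-1}$ plus the errors of Lemma 4 for the latches of level $k$ traversed so far. Fix $\theta\in\{0.7,0.4\}$.

The gate of $p_{k,\theta}$ is open on $[t_j^+(0.05),t_j^+(0.1)]$, and its source is high throughout the ascent. The gate is then shut from $t_j^+(0.95)$ to $t_j(\theta)-O(\delta)$, a period shorter than $100$. By Lemma 4, $p_{k,\theta}$ is high on $[t_j(0.95),t_j(\theta)-O(\delta)]$. For $k=0$ this follows instead from the initial contents.

The gate opens within $O(\delta)$ after $t_j(\theta)$, while the source is low. So $p_{k,\theta}$ is low from $t_j(\theta)+O(\delta)$ to $a_{j+1}-10^{-3}$, or forever after the last pulse. For $k\ge1$ it is also low before $a_1-10^{-3}$.

The gate of $g_{k,\theta}$ is shut during ascents, because $u_{k-1}$ is then high. Up to $O(\delta)$ at the endpoints, it is therefore open on the intervals $[t_j(\theta+0.1),t_j(\theta-0.1)]$ and shut elsewhere. By Lemma 4, $g_{k,\theta}$ is high on
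$$[t_j(\theta+0.1)+O(\delta),\ t_j(\theta)-O(\delta)],$$
and becomes low by time $t_j(\theta)+O(\delta)$. It stays low until $t_{j+1}(\theta+0.1)-O(\delta)$. Indeed, its source is low until $a_{j+1}-10^{-3}$, and its gate is shut for the remaining period, which is shorter than $100$. In the same way, it is low before its first pulse and after its last.

Both entries of the junction $u_k$ relax at rate at least $\Lambda$. Each is thus within $1/H+e^{-\delta n^4}$ of the range of its source over the window. So $u_k$ has the pulses
$$[t_j(0.8),t_j(0.7)]\quad\text{and}\quad[t_j(0.5),t_j(0.4)],\tag{9}$$
with edges confined to distance $O(\delta)\le\sqrt\delta$ from the endpoints. By (8), up to $O(\delta)$, their lengths are $\log(8/7)$ and $\log(5/4)$ and the gap between them is $\log(7/5)$. They lie in $[b_j+0.1,b_j+1]$. This proves $(\mathrm P_k)$.

**Step 3. The stored value.** From now on, $t_j$ and $t_j^+$ refer to $\bar c_n$, which has $M=2^n$ descents, and the unit of time is $h_n$.

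The gate of $Z$ is open from $t_j^+(0.05)$ to $t_j^+(0.1)-O(\delta)$. It is shut from $t_j^+(0.1)+O(\delta)$ to $t_j(0.15)$, a period shorter than $100$. Since $|\dot{\bar V}|\le1$, Lemmas 4 and 5 give
$$\text{contents of }Z=\bar V(t_j^+(0.1))+O(\delta)\quad\text{on }[t_j^+(0.2),t_j(0.15)].\tag{10}$$

Define $z_j(\xi)=Z(t_j(0.5))$ for $1\le j\le M$. Let $z_{M+1}(\xi)$ be the value of $Z$ at the original time $t_*$. These functions are continuous in $\xi$. Indeed, the solution and $\bar c_n$ depend continuously on $\xi$, and for every $\xi$ there are exactly $M$ downward crossings of $0.5$, all transversal.

**Step 4. Each descent folds.** We claim that, for $1\le j\le M$,
$$z_j\in\{0.6,\,0.9\}\ \Rightarrow\ z_{j+1}\le0.1,\qquad z_j=0.75\ \Rightarrow\ z_{j+1}\ge0.9.\tag{11}$$

Write $z=z_j$. Put $\sigma=0$ in the first case and $\sigma=1$ in the second. By (9), $|u_n-\sigma|\le2\delta$ on $[t_j(z+0.02),t_j(z-0.02)]$. By (10), the gate of $U$ is open on an initial piece of this interval of length $\delta$, and shut from the end of the interval to $t'=t_j(0.2)$. By Lemma 4, the contents of $U$ are within $3\delta$ of $\sigma$ on $[t_j(z-0.02),t']$.

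Let $t''=t^+_{j+1}(0.2)$ if $j<M$. If $j=M$, let $t''$ be the circuit time corresponding to $t_*$. We show that
$$|U-\sigma|\le4\delta\quad\text{on }[t',t''].\tag{12}$$

If $\sigma=0$, the source $u_n$ is at most $2\delta$ throughout this interval, and Lemma 4 gives (12).

If $\sigma=1$, then at time $t'$ the contents of $Z$ are at least $0.7$ by (10). Also, by (8),
$$\bar V(t')\ge1-0.2/0.73-O(\delta)\ge0.7.$$
As long as $Z\ge0.5$ on $[t',t'']$, the gate of $U$ stays shut, because $c_n\le0.21$. The memory of $U$ covers the whole interval, so $U\ge1-4\delta$. Lemma 5 then keeps $\bar V\ge0.7$, and Lemma 4 keeps $Z\ge0.7-o(1)$. Thus $Z$ cannot reach $0.5$, and (12) follows.

By (12) and Lemma 5,
$$|\bar V(t)-\sigma|\le e^{-(t-t')}+5\delta\quad\text{on }[t',t''].$$
If $j<M$, then $t_{j+1}^+(0.1)-t'\ge8$ by (8), and (10) gives (11). If $j=M$, recall that all pulses end by circuit time $1.02$, whereas $t_*$ corresponds to a circuit time of at least $2$. So $t''-t'\ge9$ in the present units, and the gate of $Z$ is open on $[t''-1,t'']$. Lemma 4 gives (11).

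The same argument, started from $t'=0$ with $\sigma=\xi\in\{0,1\}$, gives $z_1(0)\le0.1$ and $z_1(1)\ge0.9$.

**Step 5. Counting.** Call an interval a *crossing* of $z_j$ if $z_j\le0.1$ at one endpoint and $z_j\ge0.9$ at the other. The interval $[0,1]$ is a crossing of $z_1$.

Going from the low end of a crossing of $z_j$ to its high end, we find successive points where $z_j$ equals $0.6$, $0.75$ and $0.9$. By (11), they bound two crossings of $z_{j+1}$. Hence $z_{M+1}$ has $2^M$ crossings with disjoint interiors. Finally, $Hz_{M+1}(\xi)$ is the coordinate $(Z,1)$ of $\Phi_{t_*}(x_\xi)$. ∎

## 5 Discussion

For one Q-table, the theorem of [1] extends to all times with the rate $N^{-1/2}$, but its constant is doubly exponential in the worst case. This holds with a unique global attractor and a state that mixes in a bounded number of steps. By the second part of Theorem 2, averaging many runs does not remove the error.

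Learning $Q^*$ is much easier than following the ODE. In $\mathcal G_n$, any state leads to any other within $O(n)$ steps with probability $2^{-O(n)}$. The bound of [4, Theorem 1] then gives any fixed mean-square accuracy with $N=2^{O(n)}$ and $2^{O(n)}$ iterations. Following the ODE from every initial table requires $N>2^{2^n}$.

The effect comes from the dependence of the sampling frequencies on the table. With a fixed behaviour policy, the rates $d_i$ are constant. The proofs of Lemmas 2 and 3 then apply with $\ell=0$, and $K$ is polynomial in $S,H,t_{\rm mix}$ and $1/d_*$. Even for the softmax policy, Theorem 3 shows that at a fixed discount factor, $\log K$ is at most polynomial in $S$ and $\log(t_{\rm mix}/d_*)$.

These are worst-case results. The bad initial tables are specially placed, and we prove no lower bound for a zero or random initialization. We also do not know whether the factor $\log S$ in the corollary can be removed.

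## A Additional Proofs

### A.1 Lemma 1

For a given transition, the update (1) is nonexpansive in the supremum norm. Along a common history, the two tables therefore remain within $\eta$. Their action probabilities then satisfy $|\log(\pi/\pi')|\le2\eta/\tau$, so
$$\mathrm{KL}(\pi\|\pi')\le\sum_a(\pi(a)-\pi'(a))\log\frac{\pi(a)}{\pi'(a)}\le\frac{8\eta^2}{\tau^2}.$$
By the chain rule and Pinsker's inequality, the laws of the first $k$ transitions are within $2\eta\sqrt k/\tau$ in total variation. Take a maximal coupling of these laws. ∎

### A.2 Lemma 2

The Markov chain tree theorem states that $\mu_x(s)$ is proportional to the sum, over spanning trees directed towards $s$, of the product of the $S-1$ transition probabilities on the tree. Each nonzero entry of $P_x$, and each action probability, changes by a factor at most $e^{2\|x-x'\|/\tau}$ when $x$ is replaced by $x'$. As in [12], it follows that
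$$|\log d_i(x)-\log d_i(x')|\le\ell\|x-x'\|,\qquad\ell=4S/\tau.\tag{13}$$

Let $y,y'$ be two solutions, let $\Delta=\|y-y'\|$, and let $r=\mathcal Ty-y$. While $\ell\Delta\le1/2$, (13) gives
$$d_i(y')\ge d_i(y)/2,\qquad|d_i(y')-d_i(y)|\le2\ell\Delta\,d_i(y).$$
Differentiating a largest coordinate of $|y-y'|$ and using the contraction of $\mathcal T$, we get, almost everywhere,
$$\dot\Delta\le\Delta\max_i d_i(y)\Big(2\ell|r_i|-\frac1{2H}\Big)\le\Delta\Big(-\frac{d_*}{4H}+2\ell\max_i|\dot y_i|\mathbf 1_{\{|r_i|>\eta\}}\Big),$$
where $\eta=1/(8\ell H)$. Let
$$\Gamma=\sup_{y(0)\in D}\int_0^\infty\max_i|\dot y_i|\mathbf 1_{\{|r_i|>\eta\}}\,dt.$$
For fixed $t$, the condition $\ell\Delta\le1/2$ holds on $[0,t]$ for all sufficiently close initial tables. So $\Phi_t$ is locally Lipschitz with constant $\exp(2\ell\Gamma-d_*t/(4H))$. Since $D$ is convex, the same constant works globally. It remains to bound $\Gamma$ in two ways.

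First, $\|r\|\le2\|y-Q^*\|$, so (3) gives $\Gamma\le4H^2/d_*$.

For the second bound, we approximate $y$ by paths of controlled total variation. Set $y^{(0)}\equiv0$ and
$$\dot y_i^{(j)}=d_i(y)\big(\mathcal Ty^{(j-1)}-y^{(j)}\big)_i,\qquad y^{(j)}(0)=y(0).$$
These paths stay in $D$, and by induction $\sup_t\|y^{(j)}-y\|\le\gamma^jH$.

A scalar equation $\dot z=d(t)(g-z)$ with $d\ge0$ satisfies $\frac d{dt}|g-z|\le|\dot g|-|\dot z|$. Hence $\operatorname{Var}z\le|g(0)-z(0)|+\operatorname{Var}g$, where Var is total variation on $[0,\infty)$. The largest variation $v_j$ of a coordinate of $y^{(j)}$ therefore satisfies $v_j\le2H+Av_{j-1}$, and so $v_j\le2HA^j$.

Take $j=\lceil H\log(2+16\ell H^2)\rceil$ and $g=(\mathcal Ty^{(j)})_i$. Then $g$ is within $\eta/2$ of $(\mathcal Ty)_i$, and $\operatorname{Var}g\le2HA^{j+1}$. Put $\chi=(|g-y_i|-\eta/2)_+$. When $\chi>0$, the residual $r_i$ has the sign of $g-y_i$. Moreover, $|r_i|>\eta$ implies $\chi>0$. Thus, almost everywhere,
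$$\dot\chi\le|\dot g|-|\dot y_i|\mathbf 1_{\{|r_i|>\eta\}}.$$
Integrating and summing over $i$ gives $\Gamma\le4SHA^{j+2}\le(SH)^{CH}$. ∎

### A.3 Lemma 3

This is the Poisson equation argument of [2]. Write $X_{k+1}-X_k=f_k/N$, and let $\bar f_x(s)$ be the conditional mean of $f_k$ given $(X_k,s_k)=(x,s)$.

By Assumption 2, the matrix $G_x=(\mathrm{Id}-P_x+\mathbf 1\mu_x)^{-1}$ has norm at most $3t_{\rm mix}$. By (13) and the resolvent identity, it is Lipschitz in $x$ with constant $CSt_{\rm mix}^2$. The function $\varphi_x=G_x\bar f_x$ solves $(\mathrm{Id}-P_x)\varphi_x=\bar f_x-\beta(x)$. It is bounded by $6Ht_{\rm mix}$ and is Lipschitz in $x$ with constant $CSHt_{\rm mix}^2$. We have
$$f_k-\beta(X_k)=\big[f_k-\bar f_{X_k}(s_k)+\varphi_{X_k}(s_{k+1})-P_{X_k}\varphi_{X_k}(s_k)\big]+\big[\varphi_{X_k}(s_k)-\varphi_{X_k}(s_{k+1})\big].$$

The first bracket is a martingale difference bounded by $CHt_{\rm mix}$. Since $\|X_{k+1}-X_k\|\le2H/N$, the sum of the second bracket over at most $N$ steps telescopes to at most $CSH^2t_{\rm mix}^2$. Doob's inequality in each coordinate gives
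$$\mathbb E\max_{m\le N}\Big\|\frac1N\sum_{k<m}\big(f_k-\beta(X_k)\big)\Big\|\le CSH^2t_{\rm mix}^2N^{-1/2}.$$
By (13), $\beta$ is Lipschitz with constant $2+2\ell H$. Rounding the time costs at most $2H/N$, and Grönwall's lemma concludes the proof. ∎

### A.4 Lemma 4

We first bound the traffic $\omega$ in (6). Each sensor except the last passes at least a fraction $\delta\varepsilon/2$ of its traffic to the next. By the choice of the feed, every sensor entry therefore relaxes at rate at least $\Lambda$.

At a sensor for $\phi>\psi$, the two targets are within $\delta+1/H$ of $\phi$ and within $1/H$ of $\psi$. The past before the window has weight at most $e^{-\delta n^4}$. If the window contains time $0$, the initial entries are $\phi(0)$ and $\psi(0)$. Hence $q(s,1)-q(s,0)$ is at least $\delta$ when the comparison is clearly true, and at most $-\delta$ when it is clearly false. In these cases, respectively, $\pi_x(1|s)\ge\kappa-e^{-\delta H/\tau}$ and $\pi_x(1|s)\le1/2$. By (5) and (6),
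$$\omega\ge\Lambda/2\ \text{ if the gate is open},\qquad\omega\le n^{-3}/\bar h\ \text{ if it is shut}.$$

Let $q_1,\dots,q_L$ be the contents and let $q_{L+1}$ be the source. They satisfy
$$\dot q_j=\lambda_j(t)(\gamma q_{j+1}-q_j),\qquad\lambda_j\ge\frac{\omega}{2L},\qquad\lambda_L\le\omega+\kappa^LI.$$
Start a particle at site $j$ at time $t$ and run it backwards in time, with jumps from $i$ to $i+1$ at rate $\lambda_i$. Stop it when it reaches site $L+1$ or time $t_0$. By variation of constants, $q_j(t)$ is the expectation of the value at the stopping site and time, multiplied by $\gamma$ for each jump. All values lie in $[0,1]$, so removing these factors costs at most $L/H$.

The expected time that the particle spends in the latch while the gate is open is at most $4L^2/\Lambda$. Since $L=O(n)$, it survives an open interval of length $\delta h$ with probability at most $4L^2/(\delta n^4)=O(n^{-2})$. It reaches the source during a shut interval of length at most $100\bar h$ with probability at most $200n^{-3}$. Discarding these events proves the two omissions. ∎

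### A.5 Lemma 5

By (5) and (7), the $j$-th relay of the row relaxes at rate $(1+O(n^{-3}))w\kappa^j$. The $W$ parallel relays have equal contents and relax at rate $(1+O(n^{-3}))/h$.

Replace these rates by $w\kappa^j$ and $1/h$, and replace $\gamma$ by $1$. Each stage of the true system is the corresponding stage of this new system with its target perturbed by at most $1/H+O(n^{-3})$. The outputs therefore differ by at most $(L+1)(1/H+O(n^{-3}))$. This is $o(1)$, because $L=O(n)$ and $H\ge n\log n$.

The new output is the convolution of the extended source with $L+1$ exponential densities. Convolutions commute, so it solves the stated equation with $\Theta$ a sum of independent exponential variables of rates $w\kappa,\dots,w\kappa^L$. Finally,
$$\mathbb E\Theta\le\frac1{w\kappa^L(1-\kappa)}\le\frac{2h}{W\varepsilon}\le\delta^2h,$$
and Markov's inequality gives $\mathbb P(\Theta>\delta h)\le\delta$. ∎
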